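# Model-Free Consensus from Noisy Local Data: The Cost of Computing Gains Separately

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model-free consensus design, each of $N$ identical agents computes a static gain from its own data and the Laplacian spectrum. Exact data give all agents the same gain. This paper asks how many samples are needed when the data contain Gaussian noise, the experimental inputs are bounded, and the agents do not communicate during the design. Under a disk-margin feasibility condition, $O(\log N)$ samples per agent suffice on undirected graphs. Directed graphs behave differently. Suppose that the state matrix $A$ and the prescribed rate $\mu$ satisfy $\rho(\mu A)>1$, and that the actuator gain is unknown within a sufficiently wide interval. Then, for every real spectrum, agents that act independently need exponentially many samples to succeed on each graph with that spectrum. For controllable single-input agents, the spectrum of the complete graph and a fixed small failure probability, the minimax number is $\mathsf M(\mu A)^{2N+o(N)}$, where $\mathsf M$ is the Mahler measure. Under the feasibility condition, a shared random seed reduces the requirement on directed graphs to $O(\eta^{-2}\log N)$ for failure probability $\eta$. This order is optimal in the single-input setting above when $\eta$ is small but not exponentially small.

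## I. Introduction

Consensus of identical discrete-time agents under a common gain depends on the graph only through its Laplacian eigenvalues [2], [3]. Babazadeh and Bajcinca [1] use this fact to obtain a model-free design. Every agent records $n+m+1$ samples, recovers an LQR Q-function from a semidefinite program, and derives its feedback and coupling gains from that function and the spectrum. No gains are exchanged, because exact data lead every agent to the same answer. With noisy data the answers differ, and the eigenvalue test no longer applies. It is then natural to ask how much data the agents need if they continue to work separately.

The closest data-driven results avoid this question. Li and Camlibel [4] characterize the noiseless data from which one common synchronizing gain can be obtained. Chang, Jiao and Li [5] let followers compute different gains from noisy local data, and then communicate until the gains coincide. Exponential lower bounds are known for learning to stabilize a single plant [6], but they grow with the dimension of that plant. Here the agent is fixed and easy to learn.

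Two other lines of work are related. Nishikawa, Sun and Motter [7] show that directed networks with defective Laplacians are sensitive to perturbations of their weights. This describes the neighborhood of a nominal design, and leaves open whether another way of choosing the gains is robust. In learning theory, Impagliazzo et al. [8] use shared randomness and rounding to make independent runs of an algorithm return the same output, and connectedness arguments limit what is possible without it [9]. We borrow both ideas. In that literature agreement is part of the specification. The main task here is to prove that closed-loop stability forces it.

The contributions are as follows. (i) Under a disk-margin condition, separate design needs $O(\log N)$ samples on undirected graphs and $e^{O(N)}$ on directed graphs, while a shared seed gives $O(\eta^{-2}\log N)$ on both (Theorem 1). (ii) If $\rho(\mu A)>1$ and the actuator gain is sufficiently uncertain, exponential growth is unavoidable without a seed, for every real spectrum and any number of inputs (Theorem 2). (iii) For controllable single-input agents with the same uncertainty and the spectrum of the complete graph, we find the exact exponent without a seed and the exact order with one (Theorem 3). The lower bounds cover all designs of static gains whose only information about the graph is its spectrum. To our knowledge, they are the first sample complexity lower bounds for this problem.

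**Notation:** The spectral radius is $\rho(X)$, and $\mathsf M(X)=\prod_j\max(1,|\lambda_j(X)|)$. The Euclidean operator norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the largest absolute row sum. The letter $C$ denotes constants that do not depend on $N$ or $\eta$.

## II. Problem Formulation

Consider $N\ge2$ agents
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad u_i(k)=-K_i\sum_j a_{ij}\big(x_i(k)-x_j(k)\big),$$
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $a_{ij}\ge0$. We say that agent $i$ listens to agent $j$ with weight $a_{ij}$. The coupling gain is absorbed in $K_i$. With $\mathcal L$ the Laplacian, the closed-loop matrix is
$$\Phi=I_N\otimes A-\operatorname{diag}(BK_i)(\mathcal L\otimes I_n).$$
The consensus subspace $\mathbf 1\otimes\mathbb R^n$ is invariant, and $\Phi$ acts on it as $A$. Let $\tilde\Phi$ be the map induced on the quotient. Consensus at rate $\mu\ge1$ means $\rho(\tilde\Phi)<1/\mu$.

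Replacing $(A,B)$ by $(\mu A,\mu B)$ reduces the problem to $\mu=1$ and only rescales the noise below. **We therefore take $\mu=1$.** For a general rate, $\rho(A)$ and $\mathsf M(A)$ are to be read as $\rho(\mu A)$ and $\mathsf M(\mu A)$.

The true model belongs to a known set $\Sigma$. Before the network operates, each agent observes $l$ transitions
$$x^+=Ax+Bu+\xi,\qquad \|u\|\le1,\qquad \xi\sim\mathcal N(0,\sigma^2I),\quad\sigma>0.$$
The noise is independent across transitions and agents. An agent may choose its inputs adaptively and may reset its state. Let $\Lambda=(\lambda_2,\dots,\lambda_N)$ be the nonzero Laplacian eigenvalues, and let $\mathfrak G(\Lambda)$ be the set of weighted directed graphs on $\{1,\dots,N\}$ with this spectrum.

**Definition 1.** In a *private design*, each agent selects its experiment and its gain as measurable functions of its label, $N$, $\Lambda$, $\Sigma$, its own data and its own random numbers. In a *seeded design*, the agents may also use a common random variable $\omega$ whose law does not depend on the true model or graph. A design is *$\eta$-reliable* if, for each model in $\Sigma$ and each graph in $\mathfrak G(\Lambda)$, consensus fails with probability at most $\eta$. The least $l$ that admits such a design is $l_{\rm pr}(\Lambda,\eta)$ or $l_{\rm sd}(\Lambda,\eta)$, respectively, and is infinite if there is none.

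As in [1], the design uses the graph only through $\Lambda$. In particular, a gain does not depend on the agent's own edge weights. The spectrum $\Lambda=(1,\dots,1)$ is called *flat*. It is that of the complete graph with weights $1/N$.

The upper bounds use the following feasibility condition.

**Assumption 1.** The set $\Sigma$ is compact. There are $0\le\delta<\beta<1$ and $c>0$ with $|1-c\lambda_j|\le\delta$ for all $j\ge2$. There is a Lipschitz map $\Theta\mapsto K(\Theta)$ on a neighborhood of $\Sigma$ such that $A-(1-w)BK(\Theta)$ is Schur for all $\Theta=[A\ B]\in\Sigma$ and all complex $|w|\le\beta$.

By the proof of [1, Theorem 4], the Q-function gain $H_{22}^{-1}H_{12}^T$ is such a map if the models in $\Sigma$ are controllable and satisfy $Q\succ\beta^2H_{12}H_{22}^{-1}H_{12}^T$. Here $H$ is the LQR Q-function matrix for the weights $Q\succ0$ and $\gamma I\succ0$.

The lower bounds need only one unknown scalar. They use
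$$\Sigma_{\bar b}=\{(A,bB):1\le b\le\bar b\},\qquad B\ne0,$$
and so hold for any larger set as well.

## III. Preliminaries

We first recall two known results.

**Lemma 1** ([2], [3]). Let $m=1$, let $(A,B)$ be controllable, and let $0<\beta<1/\mathsf M(A)$. Then some $P\succ0$ satisfies
$$P\succ A^TPA-(1-\beta^2)A^TPB(B^TPB)^{-1}B^TPA.$$
Consequently, with $K_0=(B^TPB)^{-1}B^TPA$, the matrix $A-(1-w)BK_0$ is Schur for $|w|\le\beta$.

Any gain $K_0$ with this last property gives the map required by Assumption 1 on $\Sigma_{\bar b}$. Take $K([\hat A\ \hat B])=K_0/\hat b$, where $\hat bB$ is the orthogonal projection of $\hat B$ onto the line spanned by $B$.

**Lemma 2** (Turán's second main theorem [10, Ch. 5]). If $\max_{j\le n}|z_j|=1$ and $h\ge0$ is an integer, then
$$\max_{h<k\le h+n}\Big|\sum_{j=1}^n z_j^k\Big|\ge\Big(\frac{n}{8e(h+n)}\Big)^n.$$

Next, let $\nu_b$ be the law of one agent's gain under the model $(A,bB)$, conditional on the seed if there is one. The chain rule for relative entropy and the bound $\|u\|\le1$ give
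$$\mathrm{KL}(\nu_b\,\|\,\nu_{b'})\le\kappa^2l(b-b')^2,\qquad \kappa=\|B\|/(\sqrt2\sigma).\tag{1}$$
For every event $S$, the Pinsker and Bretagnolle–Huber inequalities [11] imply
$$|\nu_b(S)-\nu_{b'}(S)|\le\sqrt{\mathrm{KL}},\qquad \nu_b(S^c)+\nu_{b'}(S)\ge\tfrac12e^{-\mathrm{KL}}.\tag{2}$$

**Lemma 3.** Let $\psi$ map gains into a normed space, and let $1\le b_0\le\bar b$. Suppose that for each $b\in[b_0,\bar b]$ there is a set $S_b$ with $\nu_b(S_b)\ge2/3$ and $\operatorname{diam}\psi(S_b)\le\Delta$. Then
$$\operatorname{diam}\psi(S_{b_0}\cup S_{\bar b})\le(4\kappa\bar b\sqrt l+2)\Delta .$$

**Proof:** If $4\kappa\sqrt l\,|b-b'|\le1$, then (1) and (2) give $\nu_b(S_{b'})>1/3$, so $S_b$ meets $S_{b'}$. A chain of at most $4\kappa\bar b\sqrt l+2$ such sets joins $S_{b_0}$ to $S_{\bar b}$. ∎

## IV. Private and Seeded Designs

The following algorithm applies the gain map to a local estimate. Its optional third step is the randomized rounding of [8].

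**Algorithm 1: Local Design from Noisy Data**

1. Use each of the $n+m$ unit vectors as the pair $(x,u)$ exactly $r$ times, so that $l=(n+m)r$.
2. Average the observations to obtain $\hat\Theta_i$. Its entries have independent $\mathcal N(0,\sigma^2/r)$ errors.
3. In the seeded version, let $\omega$ be uniform on $[0,h)^{n\times(n+m)}$, and round $\hat\Theta_i$ to the nearest point of $\omega+h\mathbb Z^{n\times(n+m)}$.
4. Output $K_i=cK(\hat\Theta_i)$, or $K_i=0$ if the map is undefined at $\hat\Theta_i$.

**Theorem 1.** Let Assumption 1 hold and let $0<\eta\le1/2$. The following bounds hold, with $C$ depending only on $\Sigma$, the map $K$, $\beta$, $\delta$ and $\sigma$.

(i) On each undirected graph in $\mathfrak G(\Lambda)$, the private version fails with probability at most $\eta$ once $l\ge C\log(N/\eta)$.

(ii) $l_{\rm pr}(\Lambda,\eta)\le C^N\log(1/\eta)$.

(iii) If $\Lambda$ is flat, then $l_{\rm pr}(\Lambda,\eta)\le\beta^{-2N}e^{C\sqrt N}\log(1/\eta)$.

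(iv) $l_{\rm sd}(\Lambda,\eta)\le C\eta^{-2}\log N$.

**Proof:** We reduce (i)–(iii) to a resolvent bound for the graph, estimate that resolvent, and then treat the seed.

*Step 1: Reduction.* Put $W=I-c\mathcal L$, and let $\tilde W$ be its quotient by $\mathbf 1$. Then $\rho(\tilde W)\le\delta$. Let $\Phi_0$ be the closed loop with the common gain $cK$, where $K=K(\Theta)$. For $|z|\ge1$, the holomorphic functional calculus gives
$$(zI-\tilde\Phi_0)^{-1}=\frac1{2\pi \mathrm i}\oint_{|w|=\beta}(wI-\tilde W)^{-1}\otimes\big(zI-A+(1-w)BK\big)^{-1}dw .$$
The second factor is analytic in $|w|\le\beta$ and uniformly bounded, by Assumption 1 and compactness. Define
$$\Gamma=1+\|c\mathcal L\|\max_{|w|=\beta}\|(wI-\tilde W)^{-1}\|.$$
For estimates near $\Theta$ we have $\|\Phi-\Phi_0\|\le C\|c\mathcal L\|\max_i\|\hat\Theta_i-\Theta\|$. Hence $zI-\tilde\Phi$ is invertible for all $|z|\ge1$ if every estimation error is below $1/(C\Gamma)$. By the Gaussian tail bound, $l\ge C\Gamma^2\log(N/\eta)$ suffices.

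On an undirected graph, $\Gamma\le1+2/(\beta-\delta)$, which proves (i). On any graph, $\|c\mathcal L\|_\infty\le2\operatorname{tr}(c\mathcal L)\le4N$ and
$$\|(wI-\tilde W)^{-1}\|\le\frac{\sqrt N\,\|\operatorname{adj}(wI-W)\|_\infty}{|w-1|\prod_{j\ge2}|w-1+c\lambda_j|}.\tag{3}$$

*Step 2: General spectra.* By the matrix-forest theorem [12], the entries of $\operatorname{adj}(sI+c\mathcal L)$ are polynomials in $s$ with nonnegative coefficients. Each row sums to $\prod_{j\ge2}(s+c\lambda_j)$. Taking $s=w-1$ and comparing with the value at $|s|\le2$ bounds the adjugate in (3) by $4^{N-1}$. The denominator is at least $(1-\beta)(\beta-\delta)^{N-1}$. This proves (ii).

*Step 3: The flat spectrum.* Take $c=1$. The off-diagonal entries of $W$ are nonnegative, so $\sum_iW_{ii}^2\le\operatorname{tr}W^2=1$. Thus $\sum_i|W_{ii}|\le\sqrt N$.

Put $s=1/N$, $Z_{ii}=0$, and $Z_{ij}=a_{ij}/(s+\mathcal L_{ii})$ for $i\ne j$. The row sums of $Z$ are less than one. The numbers $s+\mathcal L_{ii}$ have mean one, so their product is at most one, and
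$$\det(I-Z)=\frac{s(1+s)^{N-1}}{\prod_i(s+\mathcal L_{ii})}\ge\frac1N .$$
The total $Z$-weight of all simple cycles is therefore at most
$$\sum_{k\ge1}\operatorname{tr}(Z^k)/k=-\log\det(I-Z)\le\log N.$$
It follows that all sets of disjoint cycles, including the empty set, have total weight at most $e^{\log N}=N$. The simple paths from a given vertex also have total weight at most $N$, since each length contributes at most one.

For $|w|\le1$, row $i$ of $wI-W$ is bounded entrywise in modulus by $1+s+|W_{ii}|$ times row $i$ of $I+Z$. Each term in an entry of the adjugate consists of one simple path, a set of disjoint cycles, and diagonal entries. Hence
$$\|\operatorname{adj}(wI-W)\|_\infty\le N^2\prod_i(1+s+|W_{ii}|)\le N^2e^{1+\sqrt N}.$$
The denominator in (3) is at least $(1-\beta)\beta^{N-1}$, and (iii) follows.

*Step 4: The seed.* By compactness, we can choose $h>0$ such that $A-(1-w)BK(\Theta')$ is Schur for $|w|\le\beta$ whenever $\Theta'$ is entrywise within $h$ of $\Theta\in\Sigma$. If every estimate rounds to the same point as $\Theta$, the agents have a common gain that gives consensus on all of $\mathfrak G(\Lambda)$.

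Consider one entry, with errors $e_1,\dots,e_N$. Given these errors, a rounding boundary separates the true value from some estimate with probability at most $2\max_i|e_i|/h$. Since $\mathbb E\max_i|e_i|\le\sigma\sqrt{2\log(2N)/r}$, a union bound over the entries proves (iv). ∎

## V. A Lower Bound for General Agents

Let $\Lambda$ be real and positive, and put $\lambda_*=\min_{j\ge2}\lambda_j$. For $0<d\le\lambda_*$, define the graph $\mathcal G_d$ as follows:

- each agent $i<N$ listens to agent $i+1$ with weight $\lambda_{i+1}-d$;
- each agent $i>1$ listens to agent $1$ with weight $d$.

For the flat spectrum, this is the graph of the classical winning-streak Markov chain. The next lemma shows that it leaves agent $N$ very little freedom.

**Lemma 4.** (i) $\mathcal G_d\in\mathfrak G(\Lambda)$.

(ii) Suppose that two gain profiles both give consensus on $\mathcal G_d$ and differ only in their last gains $K_N$ and $K_N'$. Then
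$$\big|\operatorname{tr}(A-dBK_N)^k-\operatorname{tr}(A-dBK_N')^k\big|\le2nN,\qquad1\le k<N .$$

(iii) If $d=\lambda_*$, consensus on $\mathcal G_d$ implies that $A-dBK_N$ is Schur.

**Proof:** The Laplacian is $\mathcal L_0+d(I-\mathbf 1e_1^T)$, where $\mathcal L_0$ is the triangular Laplacian of the path. Modulo $\mathbf 1$, the first term has eigenvalues $\lambda_j-d$ and the second acts as $dI$. This proves (i).

For (ii), expand $\operatorname{tr}\Phi^k$ over closed walks of length $k$. A closed walk that visits $N$ and another vertex must traverse $N\to1\to2\to\dots\to N$, which takes at least $N$ steps. For $k<N$, the only term involving $K_N$ is therefore $\operatorname{tr}(A-dBK_N)^k$. The difference in (ii) thus equals $\operatorname{tr}\tilde\Phi^k-\operatorname{tr}\tilde\Phi'^k$, and both matrices are Schur of size $n(N-1)$.

For (iii), let $d=\lambda_j$. The subspace $x_1=\dots=x_{j-1}=0$ is invariant and meets the consensus subspace only in zero. The restriction of $\Phi$ to it is therefore Schur. It is block triangular, with last diagonal block $A-dBK_N$. ∎

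**Theorem 2.** Let $1<\tau<\rho(A)$. There are $\bar b$ and $N_0$, depending only on $A$, $B$, $\sigma$ and $\tau$, such that for $\Sigma=\Sigma_{\bar b}$, every $N\ge N_0$ and every real positive $\Lambda$,
$$l_{\rm pr}(\Lambda,1/4)\ge\tau^{2N}.$$

**Proof:** We show that a shorter experiment would yield a gain that nearly stabilizes the agent over an impossibly wide range of loop gains. Fix $\tau<\tau_1<\rho(A)$. Let $\bar b\ge4m$, with its value specified in Step 3. Suppose that a $1/4$-reliable private design has $l<\tau^{2N}$, and let $\nu_b$ be the law of $K_N$.

*Step 1: Bounding the traces.* Fix $t\in[\lambda_*,\bar b\lambda_*]$ and put
$$\psi(K)=\big(\operatorname{tr}(A-tBK)^k\big)_{k=1}^{N-1},$$
with the maximum norm. For $b\in[t/\lambda_*,\bar b]$, apply the design to the model $(A,bB)$ on the graph $\mathcal G_{t/b}$.

The gain $K_N$ is independent of the other gains. Hence, for some fixed value of the others, the set $S_b$ of values of $K_N$ that give consensus has $\nu_b(S_b)\ge3/4$. Lemma 4(ii) gives $\operatorname{diam}\psi(S_b)\le2nN$, and Lemma 4(iii) gives $\|\psi\|\le n$ on $S_{t/\lambda_*}$. By Lemma 3, $\|\psi\|\le CN\tau^N$ on $S_{\bar b}$.

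*Step 2: Bounding the spectral radius.* For an $n\times n$ matrix $X$ with $\rho(X)\ge1$ and $N>n$, Lemma 2 gives
$$\max_{1\le k<N}|\operatorname{tr}X^k|\ge(8eN)^{-n}\rho(X)^{N-n}.$$
Thus, for $N\ge N_0$ and each $t\in[\lambda_*,\bar b\lambda_*]$,
$$\nu_{\bar b}\{K:\rho(A-tBK)\le\tau_1\}\ge3/4 .\tag{4}$$

*Step 3: Interpolation.* Write $t=y\bar b\lambda_*$, and consider $y_0=1/\bar b$ and $y_j=j/(2m)$ for $1\le j\le2m$. By Markov's inequality, the event in (4) fails at more than $m$ of the last $2m$ points with probability at most $1/2$. So some $K$ satisfies it at $y_0$ and at $m$ other points.

The coefficients of $\det(zI-A+y\bar b\lambda_*BK)$ are polynomials in $y$ of degree at most $m$. They are bounded by $(1+\tau_1)^n$ at these $m+1$ points, which are at least $1/(4m)$ apart. By Lagrange interpolation, their derivatives on $[0,1]$ are bounded by a constant $C_0$ that depends only on $n$, $m$ and $\tau_1$.

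Comparing $y=0$ with $y=y_0$ places $\det(zI-A)$ within $C_0/\bar b$ of a monic polynomial whose zeros lie in $|z|\le\tau_1$. Such polynomials form a compact set that does not contain $\det(zI-A)$. Choosing $\bar b$ large at the outset gives a contradiction. ∎

**Remark 1.** When Assumption 1 also holds with fixed $\beta$ and $\delta$, Theorems 1 and 2 give $l_{\rm pr}(\Lambda,1/4)=e^{\Theta(N)}$. The limit $\rho(A)$ on $\tau$ cannot be raised in general. Indeed, for invertible $B$ and the flat spectrum, $K_0=B^{-1}A$ allows every $\beta<1/\rho(A)$ in Theorem 1(iii).

## VI. Exact Sample Complexity for Single-Input Agents

Throughout this section, $m=1$, $(A,B)$ is controllable, $\rho(A)>1$, and $\Lambda$ is flat. Define
$$\alpha=\det(zI-A),\qquad \alpha_K=\det(zI-A+BK),\qquad \mathcal K=\{K:\rho(A-BK)\le1\}.$$
By controllability, $K\mapsto\alpha_K$ is an affine bijection onto the monic polynomials of degree $n$. Hence $\mathcal K$ is compact, and $0\notin\mathcal K$. For all large $\bar b$ we therefore have
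$$\mathcal K\cap\bar b^{-1}\mathcal K=\emptyset .\tag{5}$$
This says that no single gain stabilizes both endpoints of $\Sigma_{\bar b}$, even marginally.

**Theorem 3.** In this setting, let $\Sigma=\Sigma_{\bar b}$ satisfy (5).

(i) For each fixed $0<\eta\le1/21$,
$$\lim_{N\to\infty}\frac1N\log l_{\rm pr}(\Lambda,\eta)=2\log\mathsf M(A).$$

(ii) There are $c_0,\eta_0>0$ such that, for all large $N$ and all $e^{-c_0N}\le\eta\le\eta_0$,
$$C^{-1}\eta^{-2}\log N\le l_{\rm sd}(\Lambda,\eta)\le C\eta^{-2}\log N .$$

The proof rests on two deterministic lemmas. Let $\mathcal G=\mathcal G_d$ with $d=1/N$, and put $q=1-d$. For $K\in\mathcal K$, the complementary sensitivity $T_K=1-\alpha/\alpha_K$ is analytic in $|z|>1$ and vanishes at infinity. Write $T_j=T_{K_j}$ and $\alpha_j=\alpha_{K_j}$. For a circle $\mathcal C$ contained in $|z|>1$, let $\langle f\rangle$ be the mean of $\log|f|$ over $\mathcal C$.

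**Lemma 5.** Let $K_1,\dots,K_N\in\mathcal K$ and $1\le i\le N-2$. Suppose that consensus holds on $\mathcal G$ both before and after $K_i$ and $K_{i+1}$ are exchanged. Then
$$\log\|K_i-K_{i+1}\|+\sum_{j<i}\langle zT_j\rangle\le o(N),$$
where the term $o(N)$ depends only on $A$, $B$ and $\mathcal C$.

**Proof:** We bound the return difference of any successful profile, and then compute how the exchange alters it.

*Step 1: The return difference.* Let $W=I-\mathcal L$ and $F=\det(I-\operatorname{diag}(T_j)W)$. The matrix determinant lemma gives
$$\det(zI-\Phi)=\det\big(\alpha I+\operatorname{diag}(\alpha_j-\alpha)\mathcal L\big)=F\prod_j\alpha_j .$$
The cycles of $W$ are $1\to\dots\to k\to1$, of weight $dq^{k-1}$, and a loop of weight $q$ at $N$. With $\Pi_k=T_1\cdots T_k$, expansion over disjoint cycles gives
$$F=(1-qT_N)\Big(1-d\sum_{k=1}^{N-1}q^{k-1}\Pi_k\Big)-dq^{N-1}\Pi_N .\tag{6}$$

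*Step 2: Consensus makes $F$ subexponential.* Consider
$$G=\frac{z^nF}{\alpha}=\frac{z^n\det(zI-\tilde\Phi)}{\prod_j\alpha_j}.$$
This is a ratio of monic polynomials of degree $nN$ with all zeros in the closed unit disk. Thus $\log G=\sum_{k\ge1}g_kz^{-k}$ on $|z|>1$, with $|g_k|\le2nN$.

Choose $R$ such that $|T_K|\le1/5$ for all $K\in\mathcal K$ and $|\alpha/z^n-1|\le1/2$ on $|z|\ge R$. There (6) gives $|F-1|\le1/2$, so $|\log G|\le2$. Cauchy's estimate yields $|g_k|\le2R^k$. For each fixed $\varrho>1$, dominated convergence now gives
$$\sum_k|g_k|\varrho^{-k}\le\sum_k\min(2R^k,2nN)\varrho^{-k}=o(N).$$
Consequently $|F|\le e^{o(N)}$ on $|z|\ge\varrho$. The same holds for the function $F'$ of the exchanged profile.

*Step 3: The exchange.* Only $\Pi_i$ changes in (6), so
$$F'-F=dq^{i-1}(1-qT_N)\,\Pi_{i-1}(T_i-T_{i+1}).\tag{7}$$
Hence $z^{i-1}(F'-F)$ is analytic at infinity. By the maximum principle, it is bounded by $\varrho^Ne^{o(N)}$ on $|z|\ge\varrho$. Since $\varrho>1$ is arbitrary, it is bounded by $e^{o(N)}$ on $\mathcal C$.

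It remains to bound the factors of (7) from below. We have $dq^{i-1}\ge1/(eN)$ and
$$1-qT_N=\frac{d\alpha_N+q\alpha}{\alpha_N},\qquad T_i-T_{i+1}=\frac{\alpha(\alpha_i-\alpha_{i+1})}{\alpha_i\alpha_{i+1}} .$$
Every polynomial $f$ of degree at most $n$ satisfies $\langle f\rangle\ge\log\|f\|-C$, where $\|f\|$ is a coefficient norm. To see this, map $\mathcal C$ affinely onto the unit circle. By Jensen's and Vieta's formulas, each coefficient is then at most $2^ne^{\langle f\rangle}$ in modulus.

The denominators above are uniformly bounded on $\mathcal C$, and $d\alpha_N+q\alpha$ is monic. Therefore
$$\langle1-qT_N\rangle\ge-C,\qquad \langle T_i-T_{i+1}\rangle\ge\log\|K_i-K_{i+1}\|-C.$$
Multiplying (7) by $z^{i-1}$ and taking logarithmic means proves the lemma. ∎

**Lemma 6.** There is $c_1>0$ such that, with $\zeta_N=e^{-c_1N}$, the following hold for all $K_1,\dots,K_N\in\mathcal K$.

(i) For large $N$, if the profile gives consensus on more than two thirds of the $N!$ relabelings of $\mathcal G$, then $\max_{u,v}\|K_u-K_v\|\le\zeta_N$.

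(ii) Let $\epsilon>0$ and let $N$ be large in terms of $\epsilon$. Suppose that $\max_{u,v}\|K_u-K_v\|\le\zeta_N$, and that consensus holds on $\mathcal G$ before and after $K_{N-2}$ and $K_{N-1}$ are exchanged. Then
$$\|K_{N-2}-K_{N-1}\|\le\mathsf M(A)^{-N}e^{\epsilon N}.$$

**Proof:** The two parts apply Lemma 5 on different circles.

*Step 1: A circle around an unstable pole.* Let $z_0$ be an eigenvalue of $A$ with $|z_0|>1$. Then $T_K(z_0)=1$ for all $K\in\mathcal K$. By compactness, there are $a>0$ and a small circle around $z_0$ on which $|zT_K|\ge e^a$ for all $K\in\mathcal K$. Put $c_1=a/10$. For large $N$ and $N/8\le i\le N-2$, Lemma 5 shows that an exchange at positions $i,i+1$ can preserve consensus only if the two gains are within $e^{-aN/9}\le\zeta_N/N$.

*Step 2: Counting labelings.* Suppose that the gains have diameter greater than $\zeta_N$. Joining agents whose gains are within $\zeta_N/N$ then gives a disconnected graph. Let $S$ be a component with $|S|\le N/2$.

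Group the positions $\lceil N/8\rceil,\dots,N-1$ into consecutive pairs. At most $N/8+2$ of the $N$ positions remain unpaired. Call a pair *mixed* if it holds exactly one member of $S$.

In a uniformly random labeling, reveal the positions of all members of $S$ but one. At least $N/2$ positions remain free. If no pair is mixed yet, the last member creates one unless its position is unpaired. If some pair is already mixed, at most one position of the last member leaves no mixed pair. For large $N$, at least two thirds of all labelings therefore have a mixed pair.

Exchanging the agents in the first mixed pair is an involution without fixed points on these labelings. By Step 1, at most one labeling in each orbit gives consensus. Thus at least one third of all labelings fail, which proves (i).

*Step 3: A circle near the peak of $T_K$.* We use the classical bound $\sup_{|z|>1}|T_K|\ge\mathsf M(A)$, and include its short proof. If $|T_K|\le g$ on $|z|>1$ with $g>1$, then $|1-T_K|\le|g-T_K/g|$. The function on the right has no zeros in $|z|>1$ and equals $g$ at infinity. Averaging logarithms over $|z|=\varrho$ and letting $\varrho\downarrow1$ gives $\log\mathsf M(A)\le\log g$, by Jensen's formula.

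Each $K\in\mathcal K$ therefore has a neighborhood in $\mathcal K$ and a circle on which $|zT_{K'}|\ge\mathsf M(A)e^{-\epsilon/2}$ for all $K'$ in that neighborhood. Take a finite subcover. For large $N$, the number $\zeta_N$ is below its Lebesgue number, so all the $K_j$ lie in one neighborhood. Lemma 5 with $i=N-2$ proves (ii). ∎

**Proof of Theorem 3:** The upper bounds follow from Lemma 1 and Theorem 1(iii)–(iv), with $\beta\uparrow1/\mathsf M(A)$ in part (i). For the lower bounds, we show that a reliable design produces nearly equal gains, and then bound the data this requires. Under the model $(A,bB)$, the lemmas apply to the gains $bK_j$.

*Step 1: Reliability forces agreement.* Let $E_b$ be the event that all $bK_j$ lie in $\mathcal K$ and are within $\zeta_N$ of one another.

The star in which everyone listens only to agent $v$, with weight one, has flat spectrum. Consensus on it requires $bK_j\in\mathcal K$ for $j\ne v$. Using two such stars, all $bK_j$ lie in $\mathcal K$ with probability at least $1-2\eta$. The expected fraction of failing relabelings of $\mathcal G$ is at most $\eta$, so this fraction reaches $1/3$ with probability at most $3\eta$. By Lemma 6(i), every $\eta$-reliable design, private or seeded, satisfies
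$$\mathbb P_b(E_b)\ge1-5\eta .\tag{8}$$

*Step 2: Private designs.* Fix $0<\epsilon<\log\mathsf M(A)$ and put $\Delta=\mathsf M(A)^{-N}e^{\epsilon N}$. Combine (8) with reliability on the two labelings in Lemma 6(ii). With probability at least $1-7\eta\ge2/3$, we have $bK_{N-1}\in\mathcal K$ and $\|K_{N-2}-K_{N-1}\|\le\Delta$.

These two gains are independent. Hence there is a ball of radius $\Delta$ whose intersection $S_b$ with $b^{-1}\mathcal K$ contains $K_{N-1}$ with probability at least $2/3$. Lemma 3, with $\psi$ the identity, gives
$$0<\operatorname{dist}(\mathcal K,\bar b^{-1}\mathcal K)\le2(4\kappa\bar b\sqrt l+2)\Delta .$$
Letting $N\to\infty$ and then $\epsilon\downarrow0$ proves (i).

*Step 3: Seeded designs.* By (8) and Fubini's theorem, some value of the seed satisfies
$$\int_1^{\bar b}\mathbb P_b(E_b^c\mid\omega)\,db\le5\eta(\bar b-1).$$
Condition on this value, so that the gains are independent. Call $b$ *good* if the integrand is at most $1/10$. The other values have measure at most $50\eta(\bar b-1)$. Divide $[1,\bar b]$ into $J=\lfloor1/(100\eta)\rfloor$ equal intervals. The $s$th interval then contains a good point $b_s$.

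By independence, there is a value $k_s\in b_s^{-1}\mathcal K$ of $K_1$ such that $K_2,\dots,K_N$ all lie in the closed ball $U_s$ of radius $\zeta_N$ around $k_s$ with probability at least $9/10$. Using independence again,
$$\sum_{j=2}^N\mathbb P_{b_s}(K_j\notin U_s)\le\log(10/9)\le1/9 .\tag{9}$$

For small $\eta_0$, the points $b_1$ and $b_J$ are close to $1$ and $\bar b$. Hence $\|k_1-k_J\|\ge\frac12\operatorname{dist}(\mathcal K,\bar b^{-1}\mathcal K)$. With $c_0=c_1/2$ we have $J\zeta_N\to0$ uniformly over the stated range of $\eta$. For large $N$, some consecutive balls $U_s$ and $U_{s+1}$ are therefore disjoint. By (9), some agent $j$ satisfies
$$\mathbb P_{b_s}(K_j\notin U_s)+\mathbb P_{b_{s+1}}(K_j\in U_s)\le\frac{2}{9(N-1)}\le\frac1{2N}.$$
Now (1) and (2) give $\log N\le\kappa^2l(2\bar b/J)^2$, which proves (ii). ∎

**Remark 2.** If one agent can send its estimate to all the others, Step 4 of the proof of Theorem 1 shows that $O(\log(1/\eta))$ samples suffice for every $N$. The exponential cost thus comes from the need to agree. A seed removes most of it, although the seed carries no information about the model.

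## VII. Numerical Examples

The figures below follow from the preceding results by direct calculation.

### Example 1: One Rounding Error

Let $A=2$, $B=1$ and $N=100$, with the flat spectrum. On the complete graph, $\tilde\Phi$ is the compression of $\operatorname{diag}(2-K_i)$ to $\mathbf 1^\perp$. Arbitrary unequal gains in $(1,3)$ therefore give consensus. On $\mathcal G_{1/4}$, any common gain in $(1,3)$ does so as well.

Now give agents $1,\dots,99$ the gain $2$, and give agent $100$ the gain $2+\varepsilon$. By Lemma 4(ii), consensus on $\mathcal G_{1/4}$ requires
$$|(1.5-\varepsilon/4)^{99}-1.5^{99}|\le200 .$$
The left side exceeds $400$ whenever $|\varepsilon|\ge10^{-16}$. A discrepancy in the last bit of one double-precision gain is enough to destroy consensus.

### Example 2: Dependence on the Prior Set

Let $A=a>1$ and $B=1$, with the flat spectrum, so that $\mathcal K=[a-1,a+1]$. If $\bar b<(a+1)/(a-1)$, one fixed gain serves all of $\Sigma_{\bar b}$ and no data are needed. If $\bar b>(a+1)/(a-1)$, then (5) holds and a private design needs $a^{2N+o(N)}$ samples.

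### Example 3: Agents from [1]

The single-input agent of [1, Example 3] has characteristic polynomial $z^3-1.1z^2-0.2z+0.2$, so $\mathsf M(A)\approx1.119$. For the flat spectrum and a prior satisfying (5), its private sample complexity grows exponentially in $N$ with base approximately $1.25$.

The two-input agent of [1, Example 1] has $\rho(A)=1$ and prescribed rate $\mu=1.2$. Theorem 2 applies to it with every $1<\tau<1.2$. The obstruction therefore also affects agents whose eigenvalues lie on the unit circle, once a rate $\mu>1$ is imposed.

## VIII. Conclusion

This paper studied agents that compute static consensus gains separately from noisy data, knowing only the Laplacian spectrum. Under a disk-margin condition, logarithmically many samples suffice on undirected graphs. If $\rho(\mu A)>1$ and the actuator gain is sufficiently uncertain, directed graphs with the same real spectrum require exponentially many. A shared seed restores logarithmic growth. For controllable single-input agents and the flat spectrum, the private exponent is $2\log\mathsf M(\mu A)$, and the seeded complexity has order $\eta^{-2}\log N$ in the range of Theorem 3. The exact exponent for general multi-input agents and other spectra remains open, as does the case in which each agent may also use its own edge weights.
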